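# Exact Identifiability of Block Post-Nonlinear Mixtures: An Erasure Law for Partial Nonlinear Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers recovering dependent latent components from several partial views. Each view is an unknown linear projection of the latent vector, followed by an arbitrary unknown invertible multivariate distortion. Scalar views give the post-nonlinear mixture model. A single full view gives the general nonlinear mixture model, which is not identifiable. Between these extremes, existing guarantees restrict the latent distribution, or recover shared components only up to a further nonlinear map. We determine exactly what is identifiable. For almost all projections, of any dimensions, a linear feature of the latent vector is identifiable if and only if it can still be computed after erasing any group of views that have a feature in common. In particular, $M$ views of dimension $k<d$ identify $d$ latent components up to an affine map if and only if $M\ge\lceil d/\min(k,d-k)\rceil+1$. The latent vector only has to fill a connected open set, and the distortions need not be differentiable. The proof rests on the representation theory of quivers. We also show that a constrained autoencoder removes $\beta$-smooth distortions from $N$ samples at the rate $(\log N/N)^{\beta/k}$, which is optimal up to the logarithm. Finally, we reduce the population problem to a linear one with no invertibility constraint.

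## 1 Introduction

Unsupervised mixture learning seeks the latent components behind observed data when the mixing process is unknown. Its basic question is *identifiability*: do the data determine the components? For general nonlinear mixing the answer is negative, even if the components are independent [4]. Positive results therefore add auxiliary variables [6], prescribe the latent distribution [7], or confine the mixing to a special class such as polynomials [8].

The *post-nonlinear mixture* (PNM) model [5] is one such class. Yang *et al.* [2] and Lyu and Fu [1] found that its distortions can be removed without any independence assumption. If the latent vector lies in the probability simplex, the undistorted channels obey a linear equation, and restoring that equation undoes the distortions. However, each unknown function in a PNM has a single argument. A camera or a sensor array distorts many coordinates jointly. The work in [1] closes by asking for distortions beyond the post-nonlinear case and for latent structures beyond the simplex.

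We address both questions by letting each sensor apply an arbitrary invertible map to its own multidimensional projection of the latent vector. Identifiability then behaves in an unexpected way. Sensors that see the whole latent vector never identify it, however many there are. Three generic sensors that each see half of it do.

**Contributions.** Our results are as follows.

- **An Exact Identifiability Law.** We characterize the identifiable features for every mixing system (Theorem 1). Our main result (Theorem 2) shows that, for generic systems, they are exactly the features that survive the erasure of any group of views with a common feature. This gives a necessary and sufficient condition for full identifiability in terms of the view dimensions alone.
- **Near-Optimal Finite Sample Analysis.** We bound the error of any autoencoder that approximately satisfies our criterion (Theorem 3). The bound is linear in the noise level, and its exponent depends on the view dimension, not on the latent dimension. A lower bound matches the noiseless rate up to a logarithmic factor.
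- **A Linear Reformulation.** The tangent space of the data at one point suffices to test identifiability and to turn the criterion into a null space problem (Proposition 3).

**Notation.** We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $L^2$ norms are taken with respect to Lebesgue measure. For a matrix $B$, $B^\dagger$ is its pseudo-inverse and $P_B^\perp=I-BB^\dagger$. The smallest singular value of a linear map, or of the linear part of an affine map, is $\sigma_{\min}$. The first and second derivatives of a map $H$ are $DH$ and $D^2H$.

## 2 Background

### 2.1 Simplex-Constrained Post-Nonlinear Mixture Model

In [1, 2], the observations are $x_m=g_m(a_m^\top s)$ for $m\in[M]$, where $s$ lies in the probability simplex $\Delta_K$ and each $g_m$ is an invertible scalar function. The learner seeks invertible $f_m$ with $\sum_m f_m(x_m)=1$ on all data.

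Theorem 2 of [1] shows that every $f_m\circ g_m$ is then affine. It requires generic mixing, twice differentiable compositions, and $3\le K\le M\le K(K-1)/2$. With $N$ samples, [1] bounds the mean squared second derivative of these compositions by $O(N^{-1/4})$. The work in [3] replaces the simplex by a null space constraint and keeps the distortions scalar.

### 2.2 Block Post-Nonlinear Mixture Model

We study the model
$$x_m=g_m(A_ms),\qquad m\in[M],\quad s\in\Omega\subset\mathbb R^d, \tag{1}$$
where $A_m\in\mathbb R^{k_m\times d}$ and $g_m$ are unknown. We call $x_m\in\mathbb R^{D_m}$ the $m$th *view*. Let $n=\sum_mk_m$, stack the $A_m$ into $A\in\mathbb R^{n\times d}$, and write $x=g(As)$. Let $\mathcal X$ and $\mathcal X_m$ be the sets of values of $x$ and $x_m$.

**Assumption 1 (Model).** The set $\Omega$ is nonempty, bounded, connected and open. Each $A_m$ has rank $k_m\ge1$, and $A$ has rank $d$. Each $g_m:A_m\Omega\to\mathcal X_m$ is a homeomorphism.

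This assumption is in force throughout. It allows any dependence among the components that leaves them filling $\Omega$. The interior of $\Delta_K$ is covered by taking $d=K-1$ free coordinates and absorbing offsets into the $g_m$. The numbers $d$ and $k_m$ are the dimensions of $\mathcal X$ and $\mathcal X_m$, so the data determine them.

Our learning criterion is
$$(\mathsf P)\qquad\begin{aligned}\text{find}\quad& f=(f_1,\dots,f_M),\quad B\in\mathbb R^{n\times d}\text{ of rank }d,\quad b\in\mathbb R^n\\ \text{subject to}\quad& f(x)\in b+\operatorname{range}(B)\quad\forall x\in\mathcal X,\\ &f_m:\mathcal X_m\to\mathbb R^{k_m}\text{ continuous and injective}.\end{aligned}$$
The latent estimate is $\hat s=B^\dagger(f(x)-b)$. We split $B$ and $b$ into blocks $B_m$ and $b_m$ in the same way as $A$. For scalar views with $M=K$, the constraint of [1] is the instance of $(\mathsf P)$ in which the affine subspace is the sum-to-one hyperplane.

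Any other model (1) that generates the same set $\mathcal X$ gives a solution of $(\mathsf P)$ by inverting its distortions. The ambiguities we construct below are themselves such models. Our identifiability results thus concern the model, and not only the criterion.

### 2.3 Prior Work

Multivariate distortions have been studied in multiview learning. Gresele *et al.* [9] recover independent components from sufficiently distinct noisy views. The works [10, 11, 12] allow dependent components. There each view sees a subset of the latent coordinates, and shared blocks are recovered up to an arbitrary invertible map. Han *et al.* [13] consider linear mixing with private noise before the distortions, and identify correlated subspaces under a prescribed latent prior.

Some special cases of (1) correspond to classical facts. The views $u$, $w$, $u+w$ lead to Pexider's equation [14]. The case of $d/k+1$ views of dimension $k$ belongs to web geometry [15]. Views of dimension $d-1$ lead to the fundamental theorem of affine geometry for finitely many directions [16].

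The space $\mathcal Q(A)$ below is a first prolongation in the sense of $G$-structures [17]. The link between rank-one matrices and finite-dimensional solution spaces, used in Proposition 1, is also classical [17, 18]. Generic quiver representations were applied to a different statistical problem, thresholds for maximum likelihood estimation, in [19].

### 2.4 Remaining Challenges

To our knowledge, no existing result says when (1) is identifiable for general view dimensions, or which part of $s$ is identifiable otherwise. The argument of [1] does not extend directly. It shows that an additive equation has only affine solutions, and this is false as soon as two views overlap. Overlap is unavoidable when $k_m+k_j>d$. It is also unclear whether the sample complexity must be exponential in $d$, and how to enforce invertibility of multivariate encoders.

## 3 Nonlinearity Removal: An Exact Law

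A *feature* is a linear function $\xi^\top s$, which we identify with $\xi\in\mathbb R^d$. It is *identifiable* if, for every solution of $(\mathsf P)$, it is an affine function of $\hat s$ on $\Omega$. View $m$ sees the features in $\mathcal R_m=\operatorname{range}(A_m^\top)$ and is blind to the directions in $\mathcal K_m=\ker A_m$.

### 3.1 Arbitrary Mixing Systems

**Definition 1.** Let $\mathcal Q(A)$ be the space of symmetric bilinear maps $Q:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $Q(\mathcal K_m,\mathbb R^d)\subseteq\mathcal K_m$ for all $m$. Let
$$\mathcal W(A)=\{\xi:\ \xi^\top Q=0\text{ for all }Q\in\mathcal Q(A)\}.$$

**Theorem 1 (Nonlinearity Removal).** *The identifiable features are exactly those in $\mathcal W(A)$. For every solution of $(\mathsf P)$ there is an invertible matrix $T$ such that $\ker B_m=T\mathcal K_m$ for all $m$, and*
$$\xi^\top T^{-1}\hat s-\xi^\top s\ \text{ is constant on }\Omega\text{ for every }\xi\in\mathcal W(A).$$
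*If $\mathcal W(A)=\mathbb R^d$, then $s\mapsto\hat s$ and all $f_m\circ g_m$ are invertible affine maps.*

**Proof:** Put $h_m=f_m\circ g_m$ and $H(s)=\hat s$. Then
$$h_m(A_ms)=b_m+B_mH(s). \tag{2}$$
The map $H$ is continuous. It is injective, because $H(s)$ determines every $A_ms$. By invariance of domain, $h_m$ has an open image, so $B_m$ has rank $k_m$.

Let $H_\epsilon$ be the convolution of $H$ with a smooth mollifier of radius $\epsilon$. By (2), $B_mH$ is constant along $\mathcal K_m$. Hence, wherever $H_\epsilon$ is defined,
$$B_m\,DH_\epsilon(s)\,u=0\qquad\forall u\in\mathcal K_m. \tag{3}$$

Fix a closed ball in $\Omega$. Since $H$ is injective, its degree on this ball is $\pm1$ at all points near the image of the center. By uniform convergence, the same holds for $H_\epsilon$ when $\epsilon$ is small. The image of $H_\epsilon$ then has interior points. By Sard's theorem, $T=DH_\epsilon(s_*)$ is invertible for some $s_*$. By (3), $T\mathcal K_m\subseteq\ker B_m$, and the two spaces have the same dimension. Therefore $B_mT=C_mA_m$ with $C_m$ invertible.

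Let $G=T^{-1}H$. Equation (3) becomes
$$A_m\,DG_\epsilon(s)\,u=0\qquad\forall u\in\mathcal K_m, \tag{4}$$
for every $\epsilon$. Differentiating once more gives $D^2G_\epsilon(s)\in\mathcal Q(A)$. For $\xi\in\mathcal W(A)$, the function $\xi^\top G_\epsilon$ thus has zero Hessian. Letting $\epsilon\to0$ shows that $\xi^\top G$ is locally affine, and so affine on the connected set $\Omega$.

Mollification preserves the gradient of an affine function, and $DG_\epsilon(s_*)=I$ for the $\epsilon$ that defined $T$. The gradient of $\xi^\top G$ is therefore $\xi$, as claimed. If $\mathcal W(A)=\mathbb R^d$, then $H(s)=Ts+t$, and (2) gives $h_m(y)=C_my+\text{const}$.

Conversely, suppose $\xi^\top Q\ne0$ for some $Q\in\mathcal Q(A)$. By Definition 1, $A_mQ(u,w)=Q_m(A_mu,A_mw)$ for a symmetric bilinear map $Q_m$. For small $\tau>0$, the map $h_m(y)=y+\tau Q_m(y,y)$ is injective on the bounded set $A_m\Omega$, because
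$$h_m(y)-h_m(y')=y-y'+\tau Q_m(y-y',y+y').$$
So $f_m=h_m\circ g_m^{-1}$, $B=A$, $b=0$ solves $(\mathsf P)$, with $\hat s=s+\tau Q(s,s)$. If $\xi^\top s=\eta^\top\hat s+c$ on $\Omega$, comparing coefficients gives $\eta=\xi$ and $\eta^\top Q=0$, a contradiction. $\square$

Since $\ker B_m=T\mathcal K_m$, we have $\mathcal W(B)=T^{-\top}\mathcal W(A)$. The learner can therefore compute from its own $B$ which features of $\hat s$ to trust. Boundedness of $\Omega$ was used only in the converse.

### 3.2 Generic Mixing Systems

Theorem 1 reduces identifiability to a linear system with about $d^3/2$ unknowns. It does not tell us how many sensors are needed, or of what size. We now solve this system for generic $A$.

**Definition 2.** A nonempty group of views $\mathcal I\subseteq[M]$ is *linked* if $\bigcap_{m\in\mathcal I}\mathcal R_m\ne\{0\}$. The features that survive the erasure of every linked group form the space
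$$\mathcal E(A)=\bigcap_{\mathcal I\text{ linked}}\ \sum_{m\notin\mathcal I}\mathcal R_m .$$

A single view is always linked, and an empty sum of subspaces is $\{0\}$.

**Theorem 2 (Erasure Law).** *For every $A$, we have $\mathcal W(A)\subseteq\mathcal E(A)$. Fix any dimensions $1\le k_m\le d$ with $n\ge d$, and draw $A$ from any absolutely continuous distribution. Then, almost surely,*
$$\mathcal W(A)=\mathcal E(A).$$

The inclusion has a simple meaning. Suppose the views in $\mathcal I$ all see $\eta$, and the other views are all blind to $v$. Then $s\mapsto s+\varphi(\eta^\top s)v$ can be absorbed into the distortions, for any $\varphi$ with a small Lipschitz constant. The theorem says that, generically, these deformations account for every failure of identifiability. This is false for special $A$; see Example 3.

To prove it, we work over $\mathbb C$. A *configuration* is a finite-dimensional vector space $X$ with subspaces $\mathcal K_1(X),\dots,\mathcal K_M(X)$. A *morphism* $X\to W$ is a linear map that sends each $\mathcal K_m(X)$ into $\mathcal K_m(W)$. Let $V$ be $\mathbb C^d$ with the complexified kernels $\mathcal K_m$. Decompose
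$$V=V_1\oplus\dots\oplus V_p,\qquad\mathcal K_m=\bigoplus_i(\mathcal K_m\cap V_i),$$
so that no summand decomposes further. If every $\mathcal K_m(V_i)$ equals $\{0\}$ or $V_i$, then any splitting of the vector space $V_i$ is a decomposition. In that case $\dim V_i=1$.

The next lemma follows from theorems of Kac and of Happel and Ringel; see Appendix A.

**Lemma 1.** *For almost every real $A$, every nonzero morphism $\phi:X\to W$ between two summands of $V$, equal or not, has the following properties.*

*(a) If $\phi$ is not surjective, it is injective and $\phi^{-1}(\mathcal K_m(W))=\mathcal K_m(X)$ for all $m$.*

*(b) If $\phi$ is not injective, it is surjective and $\phi(\mathcal K_m(X))=\mathcal K_m(W)$ for all $m$.*

**Proof of Theorem 2:** Let $\mathcal I$ be linked. Take a nonzero $\eta\in\bigcap_{m\in\mathcal I}\mathcal R_m$ and any $v\in\bigcap_{m\notin\mathcal I}\mathcal K_m$. Then $Q(u,w)=(\eta^\top u)(\eta^\top w)v$ lies in $\mathcal Q(A)$. So each $\xi\in\mathcal W(A)$ is orthogonal to $\bigcap_{m\notin\mathcal I}\mathcal K_m$, which means $\xi\in\sum_{m\notin\mathcal I}\mathcal R_m$. This proves the inclusion.

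Now let $A$ be as in Lemma 1, and let $\xi\in\mathcal E(A)$.

We first show that $\xi$ annihilates the image of every rank-one morphism $v\eta^\top:V\to V$. Let $\mathcal I$ be the set of $m$ for which $\eta^\top$ vanishes on $\mathcal K_m$. For $m\notin\mathcal I$, the morphism property forces $v\in\mathcal K_m$. Since $v\neq0$ and $A$ has rank $d$, the set $\mathcal I$ is nonempty. It is linked, because intersection commutes with complexification. Hence $\xi\in\sum_{m\notin\mathcal I}\mathcal R_m$, and $\xi^\top v=0$.

Take $Q\in\mathcal Q(A)$ and extend it bilinearly to $V$. It is a sum of components $q:X\times X'\to W$, obtained by restricting to two summands and projecting onto a third. All slices $q(\cdot,u')$ and $q(u,\cdot)$ are morphisms, and they extend by zero to morphisms of $V$. It therefore suffices to prove the following claim.

*For each nonzero component $q$, either all slices $q(\cdot,u')$ have rank at most one, or all slices $q(u,\cdot)$ do.*

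Fix $u_0'$ with $\phi=q(\cdot,u_0')\ne0$. Up to exchanging $X$ and $X'$, there are three cases.

*Case 1: $\dim X=\dim W$.* By Lemma 1, every nonzero morphism $X\to W$ is bijective. For any morphism $\psi:X\to W$, some $\psi-\lambda\phi$ with $\lambda\in\mathbb C$ is singular, and hence zero. Thus $q(u,u')=\lambda(u')\phi(u)$, and every $q(u,\cdot)$ has rank at most one.

*Case 2: $\dim X<\dim W$ and $\dim X'\ne\dim W$.* Part (a) applies to $\phi$. Suppose that $\mathcal K_m(X)$ contains some $u\ne0$. The morphism $\psi=q(u,\cdot)$ is nonzero, since $\psi(u_0')=\phi(u)\neq0$. Its image lies in $\mathcal K_m(W)$.

- If $\dim X'>\dim W$, then $\psi$ is surjective by (b), so $\mathcal K_m(W)=W$.
- If $\dim X'<\dim W$, then (a) gives $\mathcal K_m(X')=X'$, so $u_0'\in\mathcal K_m(X')$.

In both situations $\phi(X)\subseteq\mathcal K_m(W)$, and (a) gives $\mathcal K_m(X)=X$. Thus every $\mathcal K_m(X)$ is $\{0\}$ or $X$. It follows that $\dim X=1$, and every $q(\cdot,u')$ has rank at most one.

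*Case 3: $\dim X>\dim W$ and $\dim X'>\dim W$.* Suppose that $\mathcal K_m(W)\ne W$. For $u\in\mathcal K_m(X)$, the slice $q(u,\cdot)$ maps into $\mathcal K_m(W)$. It is neither injective nor surjective, so it vanishes. Hence $\phi(\mathcal K_m(X))=\{0\}$, and (b) gives $\mathcal K_m(W)=\{0\}$. Thus every $\mathcal K_m(W)$ is $\{0\}$ or $W$, so $\dim W=1$.

The claim follows. Therefore $\xi^\top Q=0$ and $\xi\in\mathcal W(A)$. $\square$

### 3.3 Consequences

**Corollary 1 (Exact Threshold).** *For almost every $A$, the vector $s$ is identifiable up to an affine map if and only if every $\mathcal I\subseteq[M]$ satisfies*
$$\sum_{m\in\mathcal I}(d-k_m)\ge d\qquad\text{or}\qquad\sum_{m\notin\mathcal I}k_m\ge d. \tag{5}$$
*If (5) fails, no $A$ with these dimensions gives full identifiability. When all $k_m=k<d$, condition (5) reads*
$$M\ge\Big\lceil\frac d{\min(k,d-k)}\Big\rceil+1. \tag{6}$$

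**Proof:** A nonempty group violating the first inequality in (5) is linked for every $A$. For generic $A$, these are the only linked groups. The remaining views can span $\mathbb R^d$ only if the second inequality holds, and generically they then do.

For equal dimensions, a generic group is linked exactly when it has at most $\lceil d/(d-k)\rceil-1$ views. So (5) means $M\ge\lceil d/k\rceil+\lceil d/(d-k)\rceil-1$. The smaller of the two ceilings equals 2. $\square$

If $s$ fills the interior of $\Delta_K$, $A$ is generic and (5) holds, then $\hat s$ fills the interior of a simplex. Its barycentric coordinates are the true components up to permutation. The recovery guarantee of [1] thus holds for arbitrary multivariate distortions.

The views may also contain nuisance variables that depend on $s$ and on each other.

**Corollary 2 (Private Components).** *Suppose that $\mathcal W(A)=\mathbb R^d$ and $x_m=g_m(A_ms,z_m)$, where the model with latent vector $(s,z_1,\dots,z_M)$ satisfies Assumption 1. Then its identifiable features are exactly the features of $s$.*

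**Proof:** Let $\tilde A$ be the enlarged mixing system and let $Q\in\mathcal Q(\tilde A)$. Call a subspace $J$ *stable* if $Q(J,\cdot)\subseteq J$. Sums and intersections of stable subspaces are stable.

The inclusion in Theorem 2 gives $\bigcap_{j\ne m}\mathcal K_j=\{0\}$. So the coordinate space of $z_m$ equals $\bigcap_{j\ne m}\ker\tilde A_j$, and it is stable. Modulo the sum of these spaces, $Q$ induces an element of $\mathcal Q(A)=\{0\}$. Hence all features of $s$ annihilate $Q$. A feature involving $z_m$ does not survive the erasure of view $m$. $\square$

For special $A$, the erasure condition still reduces the ambiguity to finitely many parameters.

**Proposition 1.** *If $\mathcal E(A)=\mathbb R^d$, then for every solution of $(\mathsf P)$, $\hat s$ is a polynomial in $s$ of degree bounded in terms of $A$.*

**Proof:** By (4), $G$ is a distributional solution of a constant-coefficient system with symbol
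$$S(\eta)v=\big((\eta^\top u)A_mv\big)_{m,u},$$
where $u$ runs over a basis of $\mathcal K_m$. If $S(\eta)v=0$ for nonzero complex $\eta$ and $v$, then $v\eta^\top$ is a rank-one morphism. As in the proof of Theorem 2, all of $\mathcal E(A)=\mathbb R^d$ would annihilate $v$, which is impossible.

So the $d\times d$ minors of $S(\eta)$ have no common zero other than $\eta=0$. By the Nullstellensatz, their ideal contains all monomials of some degree $r$. Multiplying by adjugates shows that each minor, read as a differential operator, annihilates $G$. All derivatives of $G$ of order $r$ therefore vanish. $\square$

## 4 Sample Complexity Analysis

We now observe $\tilde x_\ell=g(As_\ell)+v_\ell$ for $\ell\in[N]$. The errors $v_\ell$ are arbitrary and may depend on the samples. Let $\nu^2=\frac1N\sum_\ell\|v_\ell\|^2$. Since $g$ will be Lipschitz, this also covers noise added before the distortions.

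Following the constrained autoencoder of [1], we pair each encoder $f_m$ with a decoder $q_m$. With $B^\top B=I$, define
$$r_{\rm fit}^2=\frac1N\sum_{\ell=1}^N\|P_B^\perp(f(\tilde x_\ell)-b)\|^2,\qquad r_{\rm rec}^2=\frac1N\sum_{\ell=1}^N\|q(f(\tilde x_\ell))-\tilde x_\ell\|^2 .$$
The finite sample criterion is
$$(\widehat{\mathsf P})\qquad\text{minimize }\ r_{\rm fit}\quad\text{subject to }\ r_{\rm rec}\le\epsilon_0 .$$

**Assumption 2 (Regularity).** Fix an integer $\beta\ge1$ and a number $L\ge2$.

- The $s_\ell$ are i.i.d., with a density that is bounded above and away from zero on compact subsets of $\Omega$.
- The maps $g_m:\mathbb R^{k_m}\to\mathbb R^{D_m}$ and $f_m:\mathbb R^{D_m}\to\mathbb R^{k_m}$ are $C^\beta$, and their derivatives of orders $1,\dots,\beta$ have norm at most $L$.
- We have $\|g_m(y)-g_m(y')\|\ge\|y-y'\|/L$, and each $q_m$ is $L$-Lipschitz.

**Theorem 3 (Sample Complexity).** *Suppose that $\mathcal W(A)=\mathbb R^d$ and Assumption 2 holds. Let $k=\max_mk_m$, and let $\mathcal C\subset\Omega$ be compact. There are positive constants $\epsilon_0$, $C$ and $N_0$, depending only on $A$, $\Omega$, $\mathcal C$, $\beta$, $L$ and the density, such that for $N\ge N_0$ the following holds with probability at least $1-1/N$ over the $s_\ell$.*

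*For all $g$, all errors, and all $(f,q,B,b)$ with $\max(r_{\rm fit},r_{\rm rec},\nu)\le\epsilon_0$, there are affine maps $\alpha,\alpha_1,\dots,\alpha_M$, each with $\sigma_{\min}\ge1/C$, such that*
$$\|\hat s-\alpha\|_{L^2(\mathcal C)}+\sum_{m=1}^M\|f_m\circ g_m-\alpha_m\|_{L^2(A_m\mathcal C)}\le C\Big[r_{\rm fit}+\nu+\Big(\frac{\log N}N\Big)^{\beta/k}\Big]. \tag{7}$$
*Here $\hat s=B^\top(f(g(As))-b)$ is viewed as a function of $s$.*

The proof is in Appendix B. If the encoder class contains left inverses of the $g_m$, the true model has $r_{\rm fit},r_{\rm rec}=O(\nu)$. For small $\nu$, a solution of $(\widehat{\mathsf P})$ then has error $O(\nu+(\log N/N)^{\beta/k})$. The reconstruction error does not appear in (7), so the decoders only need to be roughly correct.

For comparison with [1], take $k=1$, $\beta=4$ and $\nu=0$. The interpolation inequality $\|\varphi''\|_{L^2}^2\le C\|\varphi\|_{L^2}\|\varphi\|_{W^{4,2}}$ then bounds the squared $L^2$ norm of $(f_m\circ g_m)''$ on interior intervals by $O((\log N/N)^4)$. Under our density assumption, this replaces the rate $O(N^{-1/4})$.

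No method can improve the exponent in (7).

**Proposition 2 (Lower Bound).** *Let $k_1=k$, let $U\subset A_1\Omega$ be a closed cube, and let $\kappa>0$. There is $c>0$ with the following property. For any $s_1,\dots,s_N$, there are two distortions $g_1,\tilde g_1$ that satisfy Assumption 2 and agree at every $A_1s_\ell$. No map $f_1$ brings both $f_1\circ g_1$ and $f_1\circ\tilde g_1$ within $cN^{-\beta/k}$, in $L^2(U)$, of affine maps with $\sigma_{\min}\ge\kappa$.*

**Proof:** Split $U$ into $j^k$ equal subcubes, where $j=\lceil(2N)^{1/k}\rceil$. At least half of them have no point $A_1s_\ell$ in their interior. Fix a nonzero smooth $\mathbb R^k$-valued function that has compact support in the open unit cube and is orthogonal to all affine maps. Place a rescaled copy, of amplitude $aj^{-\beta}$, in each empty subcube, and call the sum $\psi$. Then $\|\psi\|_{L^2(U)}\ge c'N^{-\beta/k}$.

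Take $g_1=\mathrm{id}$ and $\tilde g_1=\mathrm{id}+\psi$, padded with zeros if $D_1>k$. For a small constant $a$, both satisfy Assumption 2 and $\|D\psi\|\le1/2$. So $\tilde g_1$ maps $U$ onto itself, with Jacobian determinant at least $2^{-k}$.

Write $f_1\circ g_1=\alpha+e$ and $f_1\circ\tilde g_1=\tilde\alpha+\tilde e$, with $\alpha,\tilde\alpha$ affine, and let $T$ be the linear part of $\alpha$. Then $T\psi+\alpha-\tilde\alpha=\tilde e-e\circ\tilde g_1$. By orthogonality, $\kappa\|\psi\|\le\|\tilde e\|+2^{k/2}\|e\|$ in $L^2(U)$, which proves the claim. $\square$

## 5 Algorithm Design

### 5.1 Challenge: Nonconvex Constraints

Criterion $(\mathsf P)$ is nonconvex for two reasons: $B$ is unknown, and the encoders must be injective. For scalar distortions, injectivity is handled by positive weights in [2] and by decoders in [1]. In the population case, both difficulties can be removed.

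### 5.2 Proposed: Tangent-Based Linear Reformulation

Assume that the $g_m$ are $C^1$ with injective Jacobians. The procedure has three steps.

1. At any one point of $\mathcal X$, take a matrix $J$ whose columns form a basis of the tangent space. Split its rows into blocks $J_m$ according to the views.
2. Choose $B_m\in\mathbb R^{k_m\times d}$ with the same row space as $J_m$.
3. Draw a random element of the linear space
$$\mathcal L=\{(f_1,\dots,f_M)\text{ continuous}:\ P_B^\perp f(x)=0\ \ \forall x\in\mathcal X\}.$$

**Proposition 3.** *The vector $s$ is identifiable up to an affine map if and only if $\mathcal Q(B)=\{0\}$. In that case, $\mathcal L$ has dimension at most $d^2+d$. Almost every element of $\mathcal L$ solves $(\mathsf P)$, and hence removes all distortions.*

**Proof:** For some invertible $T$, we have $J_m=Dg_m\,A_mT^{-1}$ at the chosen point. Thus $\ker B_m=T\mathcal K_m$. So $B$ has rank $d$, and $\mathcal Q(B)$ is isomorphic to $\mathcal Q(A)$. The first claim now follows from Theorem 1.

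For $f\in\mathcal L$, write $f(x)=BT\,G(s)$. Then $G$ satisfies (4). As $\mathcal Q(A)=\{0\}$, we get $G(s)=Es+t$ with $E\mathcal K_m\subseteq\mathcal K_m$ for all $m$. Conversely, each such pair $(E,t)$ defines an element of $\mathcal L$.

These matrices $E$ form a linear space that contains the identity, so almost all of them are invertible. For invertible $E$, we have $\ker(B_mTE)=\mathcal K_m$, and every $f_m$ is injective. $\square$

Suppose the encoders are expanded in a finite dictionary whose span contains the constants and the coordinates of the true inverses. Then Step 3 is a null space computation for the quadratic form $\mathbb E\|P_B^\perp f(x)\|^2$. With finite samples, Theorem 3 applies to any candidate with small residuals, however it was computed.

## 6 Examples

**Example 1 (Equal dimensions).** Condition (6) gives the following numbers of generic views.

| View dimension $k$ | Views necessary and sufficient |
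|---|---|
| $k=1$ or $k=d-1$, with $d\ge2$ | $d+1$ |
| $d/3\le k\le2d/3$, with $k\ne d/2$ | $4$ |
| $k=d/2$ | $3$ |
| $k=d$ | no number suffices |

For $k\le d/2$, no two views share any feature, yet the whole latent vector is identified.

**Example 2 (Partial identifiability).** After a change of basis, generic views of dimensions $(2,2,1)$ in $\mathbb R^3$ see $(s_1,s_2)$, $(s_1,s_3)$ and $s_2+s_3$. The first two views are linked, and $\mathcal E(A)$ is spanned by $s_2+s_3$. This feature is identifiable, while the shared feature $s_1$ is not.

If instead every $A_m$ selects coordinates, as in [12], then $\mathcal W(A)=\{0\}$. Indeed, each coordinate can be reparametrized separately.

**Example 3 (Genericity is needed).** Let $s=(u_1,u_2,w_1,w_2,w_3)$ and $w_4=-w_1-w_2-w_3$. View $m\in[4]$ sees $(l_m,w_m)$, where
$$(l_1,l_2,l_3,l_4)=(u_1,\ u_2,\ u_1+u_2,\ u_1-u_2).$$
No two views are linked, and any three determine $s$. So $\mathcal E(A)=\mathbb R^5$.

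However, $\sum_mc_ml_m^2=0$ for $c=(2,2,-1,-1)$. The change $w_m\mapsto w_m+c_ml_m^2$ is therefore a non-affine solution of $(\mathsf P)$. It resembles the quadratic solutions in [1, Theorem 3]. By Corollary 1, almost every perturbation of this $A$ is fully identifiable.

## 7 Conclusions

We determined which latent features can be identified from partial linear views under arbitrary invertible distortions. For generic views, the answer is an erasure law, and full identifiability depends only on the dimensions. We also obtained near-optimal finite sample rates and a linear reformulation of the population criterion.

Several limitations remain. The grouping of the observations into views is assumed known, and each distortion must be injective. The constants in Theorem 3 are not explicit and may grow quickly with $d$. At a fixed noise level, that theorem gives stability but not consistency. The procedure of Section 5 has been analyzed only in the population case and has not been tested numerically.

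## Appendix A: Proof of Lemma 1

We use Facts 1 and 2 from Appendix C. A configuration $X$ gives a representation of a star-shaped quiver in two ways: through the inclusions $\mathcal K_m(X)\to X$, and through the quotient maps $X\to X/\mathcal K_m(X)$.

In both forms, morphisms of representations are the same as morphisms of configurations. A direct summand of a representation with injective (or surjective) arrows has the same property. So the decomposition $V=\bigoplus_iV_i$ is a decomposition into indecomposable representations in both forms. It is unique up to isomorphism by the Krull–Schmidt theorem.

In the quotient form, the representation is $(A_1,\dots,A_M)$ itself. So Fact 1 applies on a nonempty Zariski-open set of complex $A$.

For the inclusion form, write $A_m=[A_m',A_m'']$ with $A_m'$ square and invertible. The inclusion of $\mathcal K_m$ has matrix
$$\begin{bmatrix}-(A_m')^{-1}A_m''\\ I\end{bmatrix}.$$
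Up to changes of bases, these matrices fill a dense Zariski-open set of representations. So Fact 1 again applies on a nonempty Zariski-open set of $A$.

A nonzero complex polynomial is nonzero at almost every real point. Hence Fact 1 applies in both forms for almost every real $A$.

A nonzero morphism from a summand to itself is then a scalar, so (a) and (b) hold vacuously. For distinct summands, Fact 2 applies in both forms. If $\phi$ is not surjective, it is injective at every vertex of the quotient form, which is (a). If $\phi$ is not injective, it is surjective at every vertex of the inclusion form, which is (b). $\square$

## Appendix B: Proof of Theorem 3

Constants $c,C$ have the dependence stated in the theorem and may change between lines. Put $h_m=f_m\circ g_m$, $H(s)=B^\top(h(As)-b)$ and $R(s)=P_B^\perp(h(As)-b)$. Then
$$h_m(A_ms)=b_m+B_mH(s)+R_m(s). \tag{8}$$
The map $h_m$ is $L^2$-Lipschitz, and its derivatives of orders $1,\dots,\beta$ are bounded by $C$.

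### B.1 A Domain with Thick Fibers

Let $\mathbb B$ be the closed unit ball. For $s^0\in\Omega$ and small $\rho>0$, consider the convex body
$$Z=s^0+\rho\mathbb B+\sum_m\rho(\mathbb B\cap\mathcal K_m)\subset\Omega,$$
and let $Z_m=A_mZ$. Every nonempty fiber of $A_m$ in $Z$ contains a translate of $\rho(\mathbb B\cap\mathcal K_m)$. By Fubini's theorem,
$$c\|\varphi\|_{L^2(Z_m)}\le\|\varphi\circ A_m\|_{L^2(Z)}\le C\|\varphi\|_{L^2(Z_m)}. \tag{9}$$
We first prove (7) on $Z$. Let $\alpha$ and $\alpha_m$ be the least-squares affine fits of $H$ on $Z$ and of $h_m$ on $Z_m$.

### B.2 Nondegeneracy

For a symmetric bilinear map $Q$, let $\Lambda_BQ=(B_mQ(u,w))_{m,u,w}$. Here $u$ and $w$ run over fixed bases of $\mathcal K_m$ and $\mathbb R^d$, respectively.

**Lemma 2.** *There is $\kappa>0$ with the following property. Suppose that $\|R\|\le\kappa$ on $Z$, and that $\|h_m(y)-h_m(y')\|\ge\|y-y'\|/L^2-\kappa$ on each $Z_m$. Then $\|\Lambda_BQ\|\ge\kappa\|Q\|$ for all $Q$, and $\alpha$ and all $\alpha_m$ have $\sigma_{\min}\ge\kappa$.*

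**Proof:** Otherwise, take counterexamples with $\kappa\to0$. Subtract a common constant from $h$ and $b$, and then replace $b$ by $P_B^\perp b$. This changes neither $R$ nor any linear part. We may thus assume $h(As^0)=0$ and $b=-R(s^0)\to0$.

By the Arzelà–Ascoli theorem, a subsequence of $(h,B)$ converges uniformly. In the limit, $R=0$ and each $h_m$ is injective. Apply Theorem 1 on the interior of $Z$, with identity distortions. The limits of $H$ and $h_m$ are invertible affine maps, and $\ker B_m=T\mathcal K_m$.

If $\Lambda_BQ=0$ in the limit, then $T^{-1}Q\in\mathcal Q(A)=\{0\}$. So the limit of $\Lambda_B$ is injective. Since $\Lambda_B$, $\alpha$ and $\alpha_m$ depend continuously on $(h,B,b)$, this is a contradiction. $\square$

To verify the hypotheses, cover $Z$ by finitely many balls of radius $\tau$ centered in $Z$. Except with probability exponentially small in $N$, each ball contains at least $c_\tau N$ samples.

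The maps $R(s)$ and $q(h(As))-g(As)$ are $C$-Lipschitz. Their root mean squares over the samples are at most $r_{\rm fit}+C\nu$ and $r_{\rm rec}+C\nu$, respectively. Both are therefore bounded on $Z$ by $C\tau+C\epsilon_0/\sqrt{c_\tau}$. Choose $\tau$, and then $\epsilon_0$, to make this at most $\kappa$. For $y,y'\in Z_m$,
$$\|y-y'\|/L\le\|g_m(y)-g_m(y')\|\le L\|h_m(y)-h_m(y')\|+2\kappa .$$
As $L\ge2$, Lemma 2 applies.

### B.3 Stability

Differentiate (8) along $u\in\mathcal K_m$ and then along $w$. In the sense of distributions,
$$B_mD^2H(u,w)=-\partial_u\partial_wR_m .$$
By Lemma 2, $\Lambda_B$ has a bounded left inverse. So every second derivative of $H$ is a linear combination of second derivatives of $R$, with bounded constant coefficients. Applying Fact 3 twice gives
$$\|H-\alpha\|_{L^2(Z)}\le C\|D^2H\|_{W^{-2,2}}\le C\|R\|_{L^2(Z)}. \tag{10}$$

By (8) and (10), $h_m\circ A_m$ is within $C\|R\|_{L^2(Z)}$ of an affine map of $s$. Write that map as $a(A_ms)+\lambda(s)$, where $a$ is affine and $\lambda$ is linear and vanishes on $\mathcal K_m^\perp$.

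On each fiber of $A_m$, the function $(h_m-a)\circ A_m$ is constant. Each fiber contains a ball of radius $\rho$ parallel to $\mathcal K_m$, on which $\lambda$ is at $L^2$ distance at least $c\|\lambda\|$ from the constants. Hence $\|\lambda\|\le C\|R\|_{L^2(Z)}$. By (9),
$$\|h_m-\alpha_m\|_{L^2(Z_m)}\le C\|R\|_{L^2(Z)}. \tag{11}$$

### B.4 From Samples to Integrals

We compare empirical and integral norms on a finite-dimensional space, as in [25]. For small $\delta$, partition $Z_m$ into the Voronoi cells of a maximal $\delta$-separated subset. Each cell has diameter at most $2\delta$. By convexity of $Z_m$, it contains a ball of radius $c\delta$. Hence every polynomial $p$ of degree at most $\beta$ satisfies
$$\sup_{\rm cell}p^2\le C\delta^{-k_m}\int_{\rm cell}p^2 .$$

For each $m$, take an $L^2(Z_m)$-orthonormal basis of the piecewise polynomials of degree at most $\beta$, evaluated at $A_ms$. Stack these bases, together with an $L^2(Z)$-orthonormal basis of the affine functions, into a vector $\Phi(s)$. Set $\Phi=0$ outside $Z$.

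The length of $\Phi$ and $\sup\|\Phi\|^2$ are both at most $C\delta^{-k}$. By (9) and the upper bound on the density, $\|\mathbb E\Phi\Phi^\top\|\le C$. Fix $\theta\in(0,1)$, and let $\delta=(C_\theta\log N/N)^{1/k}$ with $C_\theta$ large. By Fact 4, with probability at least $1-N^{-2}$,
$$\Big\|\frac1N\sum_\ell\Phi(s_\ell)\Phi(s_\ell)^\top-\mathbb E\Phi\Phi^\top\Big\|\le\theta. \tag{12}$$

Let $\varphi_m=h_m-\alpha_m$. Then $R(s)=a_0(s)+P_B^\perp\varphi(As)$ with $a_0$ affine. By (9) and (11), $\|a_0\|_{L^2(Z)}\le C\|R\|_{L^2(Z)}$. Taylor's theorem gives piecewise polynomials $\psi_m$ with $\sup_{Z_m}\|\varphi_m-\psi_m\|\le C\delta^\beta$.

Put $\tilde R(s)=a_0(s)+P_B^\perp\psi(As)$. On $Z$, we have $\|R-\tilde R\|\le C\delta^\beta$. Moreover, $\tilde R=\Theta\Phi$ on $Z$, for a matrix $\Theta$ whose squared Frobenius norm is at most $C(\|R\|_{L^2(Z)}^2+\delta^{2\beta})$. The lower bound on the density and (12) give
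$$\begin{aligned}\|R\|_{L^2(Z)}^2&\le C\,\mathbb E\|\Theta\Phi\|^2+C\delta^{2\beta}\\ &\le\frac CN\sum_\ell\|\Theta\Phi(s_\ell)\|^2+C\theta\|R\|_{L^2(Z)}^2+C\delta^{2\beta}\\ &\le C(r_{\rm fit}+\nu)^2+C\theta\|R\|_{L^2(Z)}^2+C\delta^{2\beta}.\end{aligned}$$
Here $C$ does not depend on $\theta$ or $\delta$. Choosing $\theta\le1/(2C)$ yields
$$\|R\|_{L^2(Z)}\le C(r_{\rm fit}+\nu+\delta^\beta).$$
Together with (10) and (11), this proves (7) on $Z$.

### B.5 Putting Together

Cover $\mathcal C$ by finitely many such bodies whose interiors have a connected union. This is possible because $\Omega$ is connected. On the overlap of two bodies, their affine fits differ by at most a constant times the right side of (7). All norms on affine maps are equivalent, so the fit on the first body works on all of them. The same argument applies to their images under $A_m$.

All events used above depend only on the $s_\ell$. For large $N$, their total failure probability is at most $1/N$. $\square$

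## Appendix C: Analytical Tools

A *quiver* is a finite directed graph, here without oriented cycles. A *representation* assigns a finite-dimensional complex vector space to each vertex and a linear map to each arrow. A morphism consists of one linear map per vertex, commuting with the arrows. We use $\operatorname{Ext}^1$ only to connect the first two facts.

**Fact 1** ([20]; see also [21, Section 2]). *Fix the dimensions at the vertices. There is a nonempty Zariski-open set of representations, invariant under changes of bases, whose indecomposable summands $V_1,\dots,V_p$ satisfy $\operatorname{End}(V_i)=\mathbb C$ and $\operatorname{Ext}^1(V_i,V_j)=0$ for $i\ne j$.*

**Fact 2** ([22, Lemma 4.1]). *If $X$ and $W$ are indecomposable and $\operatorname{Ext}^1(W,X)=0$, then every nonzero morphism $X\to W$ is injective at all vertices or surjective at all vertices.*

**Fact 3** (Nečas's inequality; see [23]). *On a bounded connected Lipschitz domain, for $j\in\{0,1\}$ and $\varphi\in W^{-j,2}$,*
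$$\inf_{a\in\mathbb R}\|\varphi-a\|_{W^{-j,2}}\le C\|\nabla\varphi\|_{W^{-j-1,2}}.$$

**Fact 4** (Matrix Bernstein inequality [24]). *Let $\Phi_\ell\in\mathbb R^p$ be i.i.d., with $\|\Phi_\ell\|^2\le\Gamma$ and $\|\mathbb E\Phi_\ell\Phi_\ell^\top\|\le\gamma$. For $0<\theta\le\gamma$,*
$$\Pr\Big[\Big\|\frac1N\sum_{\ell=1}^N\Phi_\ell\Phi_\ell^\top-\mathbb E\Phi_1\Phi_1^\top\Big\|>\theta\Big]\le2p\exp\Big(-\frac{3N\theta^2}{8\gamma\Gamma}\Big).$$
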